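\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,mathrsfs,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\ES}{ES}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\pv}{\mathsf{p}}
\newcommand{\dv}{\mathsf{d}}

\title{Exact duality for portfolio optimization with two quasiconvex risk measures and shortselling}
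\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of a quasiconvex risk measure of a portfolio return under a bound on a second one. For long-only portfolios and a convex objective, Ararat found a dual problem with zero duality gap whose Lagrange multipliers are optimal portfolios. We extend this result in two directions. First, we allow arbitrary lower semicontinuous quasiconvex risk measures and shortselling at a proportional fee. There is no duality gap in the long-only case. With shortselling, a gap occurs for at most countably many fees, under a condition that is also necessary and is automatic on $L^\infty$. Every bounded countable set of fees can occur. Second, we prove that a market-independent dual objective with zero gap whose multipliers yield the optimal portfolios exists if and only if the principal risk measure satisfies a weighted Jensen inequality on the acceptable positions. The dual problem can then be chosen convex. Under a curvature condition in the cash direction alone, we write it explicitly. This covers risk measures that no increasing transformation makes convex.\\[5pt]
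\textbf{Keywords and phrases:} portfolio optimization, quasiconvex risk measure, duality gap, shortselling, Lagrange multiplier, weighted convexity\\[5pt]
\textbf{Mathematics Subject Classification (2020):} 90C26, 90C46, 91G10, 91G70.
\end{abstract}

\section{Introduction}

A risk measure summarizes the random future value of a financial position by one number. The coherent risk measures of \cite{artzner} and the convex risk measures treated in \citet[Chapter~4]{fs} respond linearly to injections of cash. Once this requirement is dropped, a preference for diversification is expressed by quasiconvexity. The resulting class of functionals and its dual representations are studied in \cite{cmmm} and \cite{dk}; see \cite{aygun} for compositions.

Quasiconvex risk measures enter portfolio selection in \cite{mrg}, which gives optimality conditions over a compact set of portfolios, and in the continuous-time model of \cite{kallblad}. A static problem with one risk measure in the objective and another in a constraint is solved in \cite{akturk} for the coherent case.

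The work closest to ours is \cite{ararat}, where the two risk measures are quasiconvex and shortselling is prohibited. Its main results, Theorems~4.8 and~4.11, assume that the principal risk measure, the one in the objective, is convex. They provide a convex dual problem with a linear inequality constraint and zero duality gap, and show that the multipliers of this constraint are optimal portfolios. Between them, they also use four regularity assumptions and the existence of a dual optimizer. Without convexity, that paper obtains an approximately optimal portfolio by bisection.

Our aim is to determine how far these two results extend. We charge a fee $c\in[0,+\infty]$ per unit sold short, so that $c=+\infty$ is the model of \cite{ararat} and $c=0$ is a frictionless market.

The first main result, Theorem~\ref{thm1}, concerns the duality gap and makes no convexity assumption. For $c=+\infty$, a single quasiconcave dual problem always has the right value. This case is a short step from \citet[Theorem~5.2]{ararat} and is in the spirit of classical quasiconvex duality \citep{luenberger,pv,sk}. For $c<+\infty$, the set of portfolios is unbounded and a gap can occur. We show that every gap lies in an interval of constancy of one monotone function. Hence, only countably many fees are exceptional, and for a given fee almost every shift of the mean returns gives zero gap. The hypothesis of this result is necessary for countability, and ``countably many'' cannot be improved. The recession directions that we use are related to the $\rho$-arbitrage of \cite{hk}, and generic duality statements are familiar from conic programming \citep{djs}.

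The second main result, Theorem~\ref{thm2}, concerns the multipliers. It characterizes the risk measures that admit a dual objective with zero gap whose multipliers, after normalization, are the optimal portfolios. The condition is a Jensen inequality with position-dependent weights. Constant weights give the two theorems of \cite{ararat} with convexity as the only remaining hypothesis. Theorem~\ref{thm3} then gives an explicit convex dual problem whenever $m\mapsto e^{-K\rho_1(Y+m)}$ is a convex bijection from $\R$ onto $(0,+\infty)$ for all $Y$, where $\rho_1$ is the principal risk measure and $K>0$. No smoothness or boundedness is needed. For such risk measures, one convex problem replaces bisection and gives an exactly optimal portfolio.

Two earlier ideas lie behind the second part. Normalizing a multiplier is a dual form of the change of variables of \cite{cc} and \cite{schaible} in fractional programming. A link between the curvature of a function and the curvature of its dual along rays is known for direct and indirect utility functions \citep{mlq}, and the first step in the proof of Theorem~\ref{thm3} is an additive version of it. Our condition is strictly weaker than convexity up to an increasing transformation in the example of Section~\ref{les}; see \cite{cr} for the latter property.

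Sections~\ref{setup} and~\ref{problem} contain the preliminaries and the problem. Section~\ref{general} treats the duality gap and Section~\ref{weighted} treats the multipliers. Section~\ref{examples} gives an application and two examples that show the limits of the results.

\section{Quasiconvex risk measures}\label{setup}

Fix a probability space $(\Omega,\mathcal F,\mathbb P)$ and conjugate exponents $p,q\in[1,+\infty]$. We give $L^p$ its norm topology if $p<+\infty$ and the topology $\sigma(L^\infty,L^1)$ otherwise. Inequalities between random variables hold almost surely, and those between vectors hold componentwise. We write $w^+,w^-$ for the positive and negative parts of $w\in\R^n$, $\mathbf e_i$ for the unit vectors, and $\1=(1,\ldots,1)\T$.

Throughout, a \emph{risk measure} is a lower semicontinuous quasiconvex function $\rho\colon L^p\to(-\infty,+\infty]$ such that $\dom\rho\coloneqq\{\rho<+\infty\}\neq\emptyset$ and $\rho(Y)\geq\rho(Y')$ whenever $Y\leq Y'$. Its acceptance sets and its minimal penalty function are
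\[
\A^t\coloneqq\{Y\in L^p\mid\rho(Y)\leq t\},\qquad \alpha(V,t)\coloneqq\sup_{Y\in\A^t}\E[-VY],\qquad V\in L^q_+,\ t\in\R,
\]
where $\sup\emptyset=-\infty$. Since $\A^t$ is closed, convex and stable under adding elements of $L^p_+$, the separation theorem gives
\begin{equation}\label{sep}
Y\in\A^t\quad\Leftrightarrow\quad \E[-VY]\leq\alpha(V,t)\ \text{ for all }V\in L^q_+.
\end{equation}
Consequently, if $\A^t\neq\emptyset$, then its recession cone $\rec\A^t\coloneqq\{Z\mid \A^t+\theta Z\subseteq\A^t\text{ for all }\theta\geq0\}$ is given by
\begin{equation}\label{rec}
\rec\A^t=\{Z\in L^p\mid \E[VZ]\geq0\text{ for all }V\in L^q_+\text{ with }\alpha(V,t)<+\infty\}.
\end{equation}
The maximal risk function of \cite{dk} is
\[
\beta(V,s)\coloneqq\inf\{t\in\R\mid s\leq\alpha(V,t)\}=\sup\{t\in\R\mid\alpha(V,t)<s\},\qquad V\in L^q_+,\ s\in\R.
\]
We allow $V=0$ here. In particular, $\beta(0,0)=\inf\rho$, and $\beta(0,s)=+\infty$ for $s>0$.

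\section{Portfolio optimization problem}\label{problem}

Let $\rho_1,\rho_2$ be risk measures, with associated objects $\A_j^t,\alpha_j,\beta_j$. Fix $r\in\R$ with $\A_2^r\neq\emptyset$. A \emph{market} is a vector $X=(X_1,\ldots,X_n)\T$ of asset returns in $L^p$, where $n\geq1$ is arbitrary. For a fee $c\in[0,+\infty]$, and with $(+\infty)\cdot0=0$, the portfolios and their net returns are
\[
\W_c\coloneqq\{w\in\R^n\mid\1\T w=1,\ c\,\1\T w^-<+\infty\},\qquad R_c(w)\coloneqq w\T X-c\,\1\T w^-.
\]
Thus $\W_\infty$ is the unit simplex. We study the problem
\begin{align*}
&\text{minimize}\quad\ \rho_1(R_c(w))\tag{$\PP(c)$}\\
&\text{subject to}\quad\rho_2(R_c(w))\leq r,\quad w\in\W_c,
\end{align*}
whose optimal value is denoted by $\pv(c)$. If $\pv(\infty)<+\infty$, then compactness and lower semicontinuity show that $(\PP(\infty))$ has an optimal solution, and so $\pv(\infty)\in\R$.

All of our dual problems have the same variables and the same linear constraints. The variables range over the convex cone
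\[
\Xi\coloneqq\{(V_1,V_2,y)\in L^q_+\times L^q_+\times\R\mid\alpha_2(V_2,r)<+\infty\}.
\]
For $\xi=(V_1,V_2,y)\in\Xi$, we write
\[
V_\xi\coloneqq V_1+V_2,\qquad s(\xi)\coloneqq-y-\alpha_2(V_2,r).
\]
The function $s(\cdot)$ is finite, concave and positively homogeneous. Given $\Phi\colon\Xi\to[-\infty,+\infty]$, consider
\begin{align*}
&\text{maximize}\quad\Phi(\xi)\tag{$\D_\Phi(c)$}\\
&\text{subject to}\quad(y-c\,\E[V_\xi])\1\leq\E[V_\xi X]\leq y\1,\quad\xi\in\Xi,
\end{align*}
where the first inequality is omitted if $c=+\infty$. The feasible set is a convex cone. If $\xi$ is feasible and $w\in\W_c$, then $\E[V_\xi R_c(w)]\leq y\1\T w^+-y\1\T w^-=y$. If $w$ also satisfies the risk constraint, then $\E[-V_2R_c(w)]\leq\alpha_2(V_2,r)$, and therefore
\begin{equation}\label{weak}
s(\xi)\leq\E[-V_1R_c(w)].
\end{equation}

Attach $\lambda\in\R^n_+$ to the upper bound and $\nu\in\R^n_+$ to the lower bound, with $\nu=0$ if $c=+\infty$. We call $(\lambda,\nu)$ \emph{normal} if $\sigma\coloneqq\1\T(\lambda-\nu)>0$. Its \emph{portfolio} is then $w\coloneqq(\lambda-\nu)/\sigma\in\W_c$, and its Lagrangian is
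\begin{equation}\label{lag}
L(\xi)=\Phi(\xi)+\sigma\big(y-\E[V_\xi Y_{\lambda,\nu}]\big),\qquad Y_{\lambda,\nu}\coloneqq w\T X-c\,\1\T\nu/\sigma\leq R_c(w).
\end{equation}
The inequality holds because $\nu/\sigma\geq w^-$. The pair is a \emph{Lagrange multiplier} if the optimal value of $(\D_\Phi(c))$ is finite and equal to $\sup_\Xi L$.

\begin{definition}
The problem $(\D_\Phi(c))$ is called \emph{exact} if its optimal value is $\pv(c)$ and the portfolios of its normal Lagrange multipliers are precisely the optimal solutions of $(\PP(c))$.
\end{definition}

\section{Analysis of the problem for arbitrary quasiconvex risk measures}\label{general}

In this section, the dual objective is
\[
\Phi_\beta(\xi)\coloneqq\beta_1(V_1,s(\xi)),
\]
and $\dv(c)$ denotes the corresponding optimal value. We have $\Phi_\beta(\xi)\geq t$ if and only if $\alpha_1(V_1,t')<s(\xi)$ for all $t'<t$, so $\Phi_\beta$ is quasiconcave. The feasible point $\xi=0$ and \eqref{weak} give
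\begin{equation}\label{weak2}
\inf\rho_1\leq\dv(c)\leq\pv(c).
\end{equation}

\subsection{First main result: locating the duality gap}

Let $S\coloneqq\{u\in\R^n\mid\1\T u=0,\ \1\T u^-=1\}$ be the set of zero-cost trades with one unit sold short. For $t>\inf\rho_1$, define
\[
\K^t\coloneqq\rec\A_1^t\cap\rec\A_2^r,\qquad \kappa(t)\coloneqq\sup\{a\in\R\mid u\T X-a\in\K^t\text{ for some }u\in S\}.
\]
We call $\kappa(t)$ the \emph{critical fee} at level $t$. Below it, some zero-cost trade can be repeated indefinitely without leaving either acceptance set. By \eqref{rec}, $\kappa$ is nondecreasing. The next two propositions treat fees above and below the critical one.

\begin{proposition}\label{above}
Let $\inf\rho_1<t<\pv(c)$. If $c=+\infty$ or $c>\kappa(t)$, then $\dv(c)\geq t$.
\end{proposition}

\begin{proof}
Consider the following convex cones in $\R^n\times\R$:
\begin{align*}
\Gamma&\coloneqq\big\{(\E[VX]+b\1,-\E[V])\mid V=V_1+V_2,\ V_1,V_2\in L^q_+,\ b\in\R,\ \alpha_1(V_1,t)+\alpha_2(V_2,r)\leq b\big\},\\
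\Pi&\coloneqq\{(u,a)\mid\1\T u\geq0,\ a\geq c\,\1\T u^-\}.
\end{align*}
The cone $\Pi$ is closed. For a cone $C$, let $C^*$ be the set of vectors that have a nonnegative inner product with all elements of $C$. We claim that $\Pi\cap\Gamma^*=\{0\}$.

Take $(u,a)\in\Pi\cap\Gamma^*$, and put $\tau\coloneqq\1\T u$ and $Z\coloneqq u\T X-a$. Setting one of $V_1,V_2$ to zero, we obtain
\begin{equation}\label{polar}
\E[-V_1Z]\leq\tau\alpha_1(V_1,t),\qquad\E[-V_2Z]\leq\tau\alpha_2(V_2,r)
\end{equation}
whenever the respective penalty is finite. If $\tau>0$, then $Z/\tau\in\A_1^t\cap\A_2^r$ by \eqref{sep}. Since $u/\tau\in\W_c$ and $Z/\tau\leq R_c(u/\tau)$, this contradicts $t<\pv(c)$. Hence $\tau=0$, and $Z\in\K^t$ by \eqref{rec}.

If $u\neq0$, then $\1\T u^->0$. It follows that $c<+\infty$ and $\kappa(t)\geq a/\1\T u^-\geq c$, contrary to the hypothesis. If $u=0$ and $a>0$, then \eqref{polar} shows that both penalties are finite only at zero. Then $\A_1^t=\A_2^r=L^p$ by \eqref{sep}, which again contradicts $t<\pv(c)$. This proves the claim.

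Now $(\Gamma+\Pi^*)^*=\Gamma^*\cap\Pi=\{0\}$. Thus, the convex cone $\Gamma+\Pi^*$ is dense in $\R^{n+1}$, and hence equal to it. In particular, it contains $(-\1,0)$. So there are $V=V_1+V_2$ and $b$ as in the definition of $\Gamma$ such that
\[
u\T\E[VX]+b\,\1\T u-a\,\E[V]\leq-\1\T u,\qquad(u,a)\in\Pi.
\]
Let $y\coloneqq\max_i\E[VX_i]$. The choices $(u,a)=(\mathbf e_i,0)$ give $y+b\leq-1$. If $c<+\infty$, then the choices $(u,a)=(\mathbf e_i-\mathbf e_j,c)$ give $y-c\,\E[V]\leq\E[VX_j]$ for every $j$. Therefore, $\xi=(V_1,V_2,y)$ is feasible and $\alpha_1(V_1,t)\leq s(\xi)-1$, so that $\Phi_\beta(\xi)\geq t$.
\end{proof}

For fees below the critical one, we need to know that enough cash compensates for any position.

\begin{assumption}\label{cash}
For every $Y\in L^p$, we have $\lim_{m\to\infty}\rho_1(Y+m)=\inf\rho_1$, and $\rho_2(Y+m)\leq r$ for some $m\in\R$.
\end{assumption}

If $p=+\infty$, then this assumption follows from monotonicity. If $p<+\infty$, then it holds when $\rho_1,\rho_2$ are upper semicontinuous and $r>\inf\rho_2$, because $Y+L^\infty$ meets every nonempty open set.

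\begin{proposition}\label{below}
Under Assumption~\ref{cash}, if $t>\inf\rho_1$ and $c<\kappa(t)$, then $\pv(c)\leq t$.
\end{proposition}

\begin{proof}
Choose $u\in S$ and $a>c$ with $u\T X-a\in\K^t$. For $\theta>0$, the portfolio $w=\mathbf e_1+\theta u$ satisfies $\1\T w^-\leq\theta$. Hence
\[
R_c(w)\geq\big(X_1+\theta(a-c)\big)+\theta(u\T X-a).
\]
For large $\theta$, the first summand is in $\A_1^t\cap\A_2^r$. The second is in $\K^t$. Thus $R_c(w)\in\A_1^t\cap\A_2^r$.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{thm1}
Let $\rho_1,\rho_2$ be arbitrary risk measures with $\A_2^r\neq\emptyset$.
\begin{enumerate}[(i)]
\item In every market, $\dv(\infty)=\pv(\infty)$.
\item Under Assumption~\ref{cash}, in every market,
\begin{equation}\label{flat}
\dv(c)<t<\pv(c)\quad\Rightarrow\quad\kappa(t)=c.
\end{equation}
In particular, $\dv(c)=\pv(c)$ for all but countably many $c$. If $\rho_1$ is convex, then there is at most one exception.
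\item Under Assumption~\ref{cash}, for every market $X$ and every $c\in[0,+\infty)$, the market $X+z$ satisfies $\dv(c)=\pv(c)$ for Lebesgue-almost every $z\in\R^n$.
\item If Assumption~\ref{cash} fails, then there is a two-asset market in which $\dv(c)<\pv(c)$ for all $c\in[0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\dv(c)<t<\pv(c)$. Then $t>\inf\rho_1$ by \eqref{weak2}. Proposition~\ref{above} gives $c<+\infty$, which proves (i), and also $c\leq\kappa(t)$. Under Assumption~\ref{cash}, Proposition~\ref{below} gives $c\geq\kappa(t)$. This proves \eqref{flat}. Hence, the open intervals $(\dv(c),\pv(c))$ are pairwise disjoint, and only countably many are nonempty.

Let $\rho_1$ be convex, and let $Z\in\rec\A_1^t$ for some $t>\inf\rho_1$. Every continuous affine minorant of $\rho_1$ is bounded above on a ray with direction $Z$, so it is nonincreasing in this direction. The same then holds for their supremum $\rho_1$. Thus $\rec\A_1^t$ does not depend on $t$, and $\kappa$ is constant. This completes (ii).

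For (iii), fix $t>\inf\rho_1$. The critical fee of the market $X+z$ is
\[
\kappa_z(t)=\sup\{a+u\T z\mid u\in S,\ a\in\R,\ u\T X-a\in\K^t\}.
\]
So $B_t\coloneqq\{z\mid\kappa_z(t)\leq c\}$ is convex. Every $u\in S$ satisfies $\sum_i|u_i|=2$. Hence, if $B_t$ contains the cube $z+[-\delta,\delta]^n$, then $\kappa_z(t)\leq c-2\delta$. It follows that $\{z\mid\kappa_z(t)=c\}$ lies in the boundary of $B_t$, which is a null set. By \eqref{flat}, every $z$ with a duality gap belongs to one of these sets with $t$ rational.

For (iv), let $Y$ violate Assumption~\ref{cash}, and take $X=(Y,Y+1)\T$ and $c<1$. The dual constraints imply $\E[V_\xi]\leq c\,\E[V_\xi]$, so only $\xi=0$ is feasible and $\dv(c)=\inf\rho_1$. Every net return has the form $Y+m$ with $m\in\R$. Thus, either $\pv(c)=+\infty$ or $\pv(c)\geq\lim_{m\to\infty}\rho_1(Y+m)>\inf\rho_1$.
\end{proof}

\subsection{First-order conditions}

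The objective $\Phi_\beta$ need not be concave, and Lagrange multipliers need not exist. However, a normal pair that satisfies the first-order conditions always yields an optimal portfolio. The argument is of the type used by \cite{ae}.

\begin{proposition}\label{kkt}
Let $\xi^*$ be dual feasible with $t^*\coloneqq\Phi_\beta(\xi^*)\in\R$. Let $(\lambda,\nu)$ be a normal pair with portfolio $w$, and let $L$ be its Lagrangian for $\Phi_\beta$. Suppose that $L(\xi^*)=t^*$ and
\[
\liminf_{\theta\downarrow0}\frac{L(\xi^*+\theta(\xi-\xi^*))-L(\xi^*)}{\theta}\leq0,\qquad\xi\in\Xi.
\]
Then $w$ is optimal for $(\PP(c))$ and $t^*=\dv(c)=\pv(c)$.
\end{proposition}

\begin{proof}
Put $Y\coloneqq Y_{\lambda,\nu}$. If $Y\notin\A_1^{t^*}$, then by \eqref{sep} there is $\xi=(V_1,0,y)$ with $\alpha_1(V_1,t^*)<-y<\E[-V_1Y]$. If $Y\notin\A_2^r$, then there is $\xi=(0,V_2,y)$ with $\alpha_2(V_2,r)<-y<\E[-V_2Y]$. In both cases, $\Phi_\beta(\xi)\geq t^*$ and $y>\E[V_\xi Y]$. By quasiconcavity, the difference quotient is at least $\sigma(y-\E[V_\xi Y])>0$ for all $\theta\in(0,1)$, a contradiction. Hence $Y\in\A_1^{t^*}\cap\A_2^r$. By \eqref{lag}, $w$ is feasible and $\rho_1(R_c(w))\leq t^*\leq\dv(c)\leq\pv(c)$.
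\end{proof}

\section{Analysis of the problem when the principal risk measure is weighted convex}\label{weighted}

We now ask when $\Phi_\beta$ can be replaced by an objective that makes the dual problem exact. The answer involves the following property, a special form of the b-vexity of \cite{bs}.

\begin{definition}
Let $C\subseteq L^p$ be convex and let $\omega\colon C\to(0,+\infty)$. A function $f\colon C\to\R$ is called \emph{$\omega$-convex} if
\begin{equation}\label{jensen}
f(\mu Y+(1-\mu)Y')\leq\frac{\mu\,\omega(Y)f(Y)+(1-\mu)\,\omega(Y')f(Y')}{\mu\,\omega(Y)+(1-\mu)\,\omega(Y')}
\end{equation}
for all $Y,Y'\in C$ and $\mu\in(0,1)$. It is called \emph{weighted convex} if it is $\omega$-convex for some $\omega$.
\end{definition}

No regularity is imposed on $\omega$. Convexity is the case $\omega\equiv1$, and every weighted convex function is quasiconvex. The ratio of a nonnegative convex function to a positive concave function is weighted convex, with the denominator as weight.

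\subsection{Second main result: characterizing exactness}

We begin with a supporting inequality.

\begin{lemma}\label{support}
Let $f$ be $\omega$-convex on $C$, let $t\in\R$, and let $\ell$ be an affine function that is positive somewhere on $C$. If $f\geq t$ on $C\cap\{\ell\geq0\}$, then there is $\gamma\geq0$ such that $\omega\cdot(f-t)\geq\gamma\ell$ on $C$.
\end{lemma}

\begin{proof}
Let $h\coloneqq\omega\cdot(f-t)$ and $\gamma\coloneqq\inf\{h(Y)/\ell(Y)\mid Y\in C,\ \ell(Y)>0\}\in[0,+\infty)$. The inequality is clear where $\ell\geq0$. Let $Y,Y'\in C$ with $\ell(Y')<0<\ell(Y)$. Apply \eqref{jensen} at the point between them where $\ell$ vanishes. Since $f\geq t$ there, we get
\[
-\ell(Y')h(Y)+\ell(Y)h(Y')\geq0,
\]
that is, $h(Y')\geq\ell(Y')h(Y)/\ell(Y)$. The supremum of the right side over such $Y$ is $\gamma\ell(Y')$.
\end{proof}

For $\omega\colon\dom\rho_1\to(0,+\infty)$, define
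\[
\Psi_\omega(V,s)\coloneqq\inf_{Y\in\dom\rho_1}\left(\rho_1(Y)+\frac{\E[VY]+s}{\omega(Y)}\right),\qquad\Phi_\omega(\xi)\coloneqq\Psi_\omega(V_1,s(\xi)).
\]
The function $\Psi_\omega$ is concave and nondecreasing in $s$, so $\Phi_\omega$ is concave. The next proposition isolates the properties that lead to exactness. We will apply it to two different objectives.

\begin{proposition}\label{abstract}
Let $\omega\colon\dom\rho_1\to(0,+\infty)$, and let $\Psi\colon L^q_+\times\R\to[-\infty,+\infty)$ have the following properties.
\begin{enumerate}[(a)]
\item $\Psi\leq\Psi_\omega$.
\item If $\alpha_1(V,t)<s\leq\E[-VY]$ for some $Y\in\dom\rho_1$, then $\Psi(\gamma V,\gamma s)\geq t$ for some $\gamma\geq0$.
\item If $\E[VY]+s\geq0$ for all $Y\in\dom\rho_1$, then $\Psi(V'+V,s'+s)\geq\Psi(V',s')$ for all $(V',s')$.
\end{enumerate}
Let $\Phi(\xi)\coloneqq\Psi(V_1,s(\xi))$. If $\dv(c)=\pv(c)\in\R$, then $(\D_\Phi(c))$ is exact.
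\end{proposition}

\begin{proof}
By (a) and \eqref{weak}, the optimal value of $(\D_\Phi(c))$ is at most $\pv(c)$. Let $t<\dv(c)$. There is a feasible $\xi$ with $\alpha_1(V_1,t)<s(\xi)$. Since $\pv(c)<+\infty$, there is also a feasible portfolio whose net return is in $\dom\rho_1$. By \eqref{weak} and (b), some multiple $\gamma\xi$, which is again feasible, satisfies $\Phi(\gamma\xi)\geq t$. Hence, the optimal value is $\pv(c)$.

For $Y\in L^p$ and $\sigma>0$, let
\[
H(Y,\sigma)\coloneqq\sup_{V\in L^q_+,\,s\in\R}\big(\Psi(V,s)-\sigma(\E[VY]+s)\big).
\]
We claim that
\begin{equation}\label{H}
H(Y,\sigma)\geq\rho_1(Y),\quad\text{with equality if }Y\in\dom\rho_1\text{ and }\sigma=1/\omega(Y).
\end{equation}
Let $t<\rho_1(Y)$. By \eqref{sep}, there is $V$ with $\alpha_1(V,t)<\E[-VY]$. If $Y\in\dom\rho_1$, then (b) with $s=\E[-VY]$ gives $H(Y,\sigma)\geq t$. This case also shows that $\Psi$ is finite at some point $(V^0,s^0)$.

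If $Y\notin\dom\rho_1$, choose $s$ with $\alpha_1(V,t)<s<\E[-VY]$. If the hypothesis of (b) holds for $V,s,t$, then again $H(Y,\sigma)\geq t$. Otherwise, $\E[VY']+s>0$ for all $Y'\in\dom\rho_1$. By (c), $\Psi(V^0+\theta V,s^0+\theta s)\geq\Psi(V^0,s^0)$ for all $\theta>0$. Since $\E[VY]+s<0$, letting $\theta\to\infty$ gives $H(Y,\sigma)=+\infty$. This proves the inequality in \eqref{H}, and the equality follows from (a).

Let $(\lambda,\nu)$ be normal with portfolio $w$, and put $Y\coloneqq Y_{\lambda,\nu}$. Substituting $y=-s-\alpha_2(V_2,r)$ in \eqref{lag} separates the variables:
\begin{equation}\label{split}
\sup_\Xi L=H(Y,\sigma)+\sigma\sup_{V_2\in L^q_+}\big(\E[-V_2Y]-\alpha_2(V_2,r)\big).
\end{equation}
By \eqref{sep} and homogeneity, the last supremum is $0$ if $Y\in\A_2^r$ and $+\infty$ otherwise. So, if $(\lambda,\nu)$ is a Lagrange multiplier, then $Y\in\A_2^r$ and $\rho_1(Y)\leq\pv(c)$. Since $Y\leq R_c(w)$, the portfolio $w$ is optimal.

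Conversely, let $w$ be optimal and put $(\lambda,\nu)\coloneqq(w^+,w^-)/\omega(R_c(w))$. This pair is normal, its portfolio is $w$, and $Y_{\lambda,\nu}=R_c(w)$. By \eqref{H} and \eqref{split}, $\sup_\Xi L=\pv(c)$.
\end{proof}

The converse direction uses only markets with one asset.

\begin{lemma}\label{converse}
Let $C\subseteq L^p$ be convex and let $\Phi\colon\Xi\to[-\infty,+\infty]$ be arbitrary. Suppose that, for every $Y\in C$, the problem $(\D_\Phi(\infty))$ in the one-asset market $Y$ has a finite value $f(Y)$ and a Lagrange multiplier $1/\omega(Y)>0$. Then $f$ is $\omega$-convex on $C$.
\end{lemma}

\begin{proof}
The multiplier property gives
\[
\omega(Y)\big(\Phi(\xi)-f(Y)\big)\leq\E[V_\xi Y]-y,\qquad Y\in C,\ \xi\in\Xi.
\]
Combine these inequalities for $Y$ and $Y'$ with coefficients $\mu$ and $1-\mu$. If $\xi$ is feasible in the market $\mu Y+(1-\mu)Y'$, then the combined right side is nonpositive. Hence $\Phi(\xi)$ is at most the right side of \eqref{jensen}. It remains to take the supremum over such $\xi$.
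\end{proof}

These preparations lead to the second main result.

\begin{theorem}\label{thm2}
\leavevmode
\begin{enumerate}[(i)]
\item Let $\rho_1$ be $\omega$-convex on $\dom\rho_1$. Then the convex optimization problem $(\D_{\Phi_\omega}(c))$ is exact whenever $\dv(c)=\pv(c)\in\R$. In particular, if $c=+\infty$ and $\pv(\infty)<+\infty$, then it is exact and has a normal Lagrange multiplier.
\item There is a function $\Phi$, not depending on the market, such that $(\D_\Phi(\infty))$ is exact in every market with $\pv(\infty)<+\infty$ if and only if $\rho_1$ is weighted convex on $\dom\rho_1\cap\A_2^r$. In this case, $\Phi$ can be chosen concave.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), we apply Proposition~\ref{abstract} to $\Psi_\omega$. Properties (a) and (c) are immediate. To check (b), choose $s'$ with $\alpha_1(V,t)<s'<s$ and let $\ell(Y)\coloneqq\E[-VY]-s'$. Then $\ell$ is positive somewhere on $\dom\rho_1$, and $\rho_1>t$ on $\{\ell\geq0\}$. Lemma~\ref{support} gives $\gamma\geq0$ with
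\[
t\leq\Psi_\omega(\gamma V,\gamma s')\leq\Psi_\omega(\gamma V,\gamma s).
\]
The last assertion of (i) follows from Theorem~\ref{thm1}(i) and the existence of an optimal portfolio.

For (ii), let $C\coloneqq\dom\rho_1\cap\A_2^r$, which we may assume to be nonempty. If $\rho_1$ is weighted convex on $C$, redefine it to be $+\infty$ outside $\A_2^r$. This gives a risk measure with domain $C$ and does not change $(\PP(\infty))$, so (i) applies. Conversely, suppose that $\Phi$ exists. In the one-asset market $Y\in C$, the dual value is $\rho_1(Y)$. The only portfolio is optimal, so exactness provides a positive multiplier. Lemma~\ref{converse} completes the proof.
\end{proof}

\begin{remark}\label{source}
Let $\rho_1$ be convex, $\omega\equiv1$ and $c=+\infty$. Then
\[
\Phi_\omega(\xi)=\tilde\alpha_1(V_1)-\alpha_2(V_2,r)-y,\qquad\tilde\alpha_1(V)\coloneqq\inf_{Y\in L^p}\big(\rho_1(Y)+\E[VY]\big)=\inf_{t\in\R}\big(t-\alpha_1(V,t)\big),
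\]
which is the dual objective of \cite{ararat}. Every Lagrange multiplier satisfies $\1\T\lambda=1$, because the Lagrangian is affine in $y$ with slope $\1\T\lambda-1$. Thus, Theorem~\ref{thm2}(i) gives Theorems~4.8 and~4.11 of that paper without its Assumptions~4.2, 4.3, 4.6, 4.10 and without a dual optimizer. It also shows that every optimal portfolio is a multiplier.

The values agree when $\pv(\infty)=+\infty$ as well. Given $t$, Theorem~\ref{thm1}(i) provides a feasible $\xi$ and a number $s'$ with $\alpha_1(V_1,t)<s'<s(\xi)$. If (b) applies to $V_1,s',t$, then a multiple of $\xi$ has objective at least $t$. Otherwise, adding $\theta\xi$ raises the objective by at least $\theta(s(\xi)-s')$. We may start from $(V^0,0,y)$, with $V^0$ as in the proof of Proposition~\ref{abstract} and $y$ large, and let $\theta\to\infty$.
\end{remark}

\subsection{An explicit convex dual problem}

To use $\Phi_\omega$, one has to know a weight and evaluate an infimum. We next give a dual problem that involves only the minimal penalty functions. Since $\Phi_\beta$ is unchanged when $\xi$ is multiplied by a positive number, the scale of $V_1$ is free to encode the risk level. For $K>0$, define
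\[
\hat\alpha_1(V)\coloneqq\alpha_1\Big(V,\frac1K\log\E[V]\Big),\qquad V\in L^q_+\setminus\{0\},
\]
and consider
\begin{align*}
&\text{maximize}\quad\frac1K\log\E[V_1]\tag{$\hat\D(c)$}\\
&\text{subject to}\quad\hat\alpha_1(V_1)+\alpha_2(V_2,r)+y\leq0,\quad V_1\neq0,\\
&\phantom{\text{subject to}}\quad(y-c\,\E[V_\xi])\1\leq\E[V_\xi X]\leq y\1,\quad\xi\in\Xi.
\end{align*}
We regard this as a problem $(\D_\Phi(c))$ by setting $\Phi=-\infty$ where the first line of constraints fails.

\begin{theorem}\label{thm3}
Let $K>0$, and suppose that $m\mapsto\rho_1(Y+m)$ is a bijection of $\R$ for every $Y\in L^p$. Then $\hat\alpha_1$ is convex if and only if
\begin{equation}\label{curv}
m\mapsto e^{-K\rho_1(Y+m)}\text{ is convex for every }Y\in L^p.
\end{equation}
In this case, $\rho_1$ is weighted convex, and $(\hat\D(c))$ is a convex optimization problem that is exact whenever $\dv(c)=\pv(c)\in\R$.
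\end{theorem}

\begin{proof}
Let $G(Y,\cdot)\colon(0,+\infty)\to\R$ be the inverse of the increasing bijection in \eqref{curv}. Then \eqref{curv} says that every $G(Y,\cdot)$ is concave. Put $t(v)\coloneqq-K^{-1}\log v$, so that $Y+m\in\A_1^{t(v)}$ if and only if $m\geq G(Y,v)$. For $Q\in L^q_+$ with $\E[Q]=1$, let $a(Q,v)\coloneqq\alpha_1(Q,t(v))$. The definition of $\alpha_1$ and \eqref{sep} give
\[
a(Q,v)=\sup_{Y\in L^p}\big(\E[-QY]-G(Y,v)\big),\qquad G(Y,v)=\sup_Q\big(\E[-QY]-a(Q,v)\big).
\]
The first formula shows that \eqref{curv} implies the joint convexity of $a$. The second gives the converse, since a partial supremum of a jointly concave function is concave. Moreover,
\[
\hat\alpha_1(V)=\E[V]\,a\Big(\frac{V}{\E[V]},\frac1{\E[V]}\Big),\qquad a(Q,v)=v\,\hat\alpha_1\Big(\frac Qv\Big).
\]
Perspectives of convex functions are convex, so $a$ is convex if and only if $\hat\alpha_1$ is. This proves the equivalence.

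Assume \eqref{curv}. Then $(\hat\D(c))$ is a convex problem. Its objective is $\Psi(V_1,s(\xi))$, where
\[
\Psi(V,s)\coloneqq\begin{cases}K^{-1}\log\E[V]&\text{if }V\neq0\text{ and }\hat\alpha_1(V)\leq s,\\-\infty&\text{otherwise.}\end{cases}
\]
We check the hypotheses of Proposition~\ref{abstract}. Since $\dom\rho_1=L^p$, property (c) reduces to monotonicity in $s$, which is clear. In (b), we must have $V\neq0$, because $\A_1^t\neq\emptyset$ gives $\alpha_1(0,t)=0$. Then $\gamma\coloneqq e^{Kt}/\E[V]$ satisfies $\Psi(\gamma V,\gamma s)=t$.

For (a), fix $Y$ and let $v_0\coloneqq e^{-K\rho_1(Y)}$. The function $G(Y,\cdot)$ is concave, strictly increasing and zero at $v_0$. So there is $g(Y)>0$ with $G(Y,v)\leq g(Y)(v-v_0)$ for all $v>0$. Suppose that $t\coloneqq\Psi(V,s)$ is finite, and put $v\coloneqq e^{-Kt}=1/\E[V]$. Since $Y+G(Y,v)\in\A_1^t$ and $\alpha_1(V,t)\leq s$,
\[
\E[VY]+s\geq-\frac{G(Y,v)}{v}\geq g(Y)\big(e^{K(t-\rho_1(Y))}-1\big)\geq Kg(Y)\big(t-\rho_1(Y)\big).
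\]
Hence (a) holds with $\omega\coloneqq Kg$, and exactness follows. Finally, apply this conclusion with $\rho_2\equiv r$ and $c=+\infty$. Theorem~\ref{thm2}(ii) then shows that $\rho_1$ is weighted convex.
\end{proof}

\begin{remark}
If $\phi(m)\coloneqq\rho_1(Y+m)$ is twice differentiable, then \eqref{curv} reads $\phi''\leq K(\phi')^2$. Nothing is required in the other directions. A real-valued translative risk measure satisfies \eqref{curv} for every $K$. Theorem~\ref{thm3} is thus a counterpart of the familiar fact that quasiconvexity and translativity together imply convexity.
\end{remark}

\section{Examples}\label{examples}

\subsection{Expected shortfall with a varying level}\label{les}

For $h\geq1$, the expected shortfall at level $1/h$ is
\[
\ES^h(Y)\coloneqq\sup\{\E[-QY]\mid0\leq Q\leq h,\ \E[Q]=1\},\qquad Y\in L^p.
\]
It is concave and nondecreasing in $h$. Let $\rho_1(Y)$ be the unique solution $t$ of
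\[
\ES^{1+e^{-t}}(Y)=t.
\]
This is a Lambda expected shortfall \citep{bhww}, modeled on the Lambda value-at-risk of \cite{fmp}. Its acceptance sets are $\A_1^t=\{\ES^{1+e^{-t}}\leq t\}$, so it is a risk measure.

The inverse of $m\mapsto e^{-\rho_1(Y+m)}$ is $v\mapsto\ES^{1+v}(Y)+\log v$, a concave increasing bijection from $(0,+\infty)$ onto $\R$. Hence, Theorem~\ref{thm3} applies with $K=1$. We have $\alpha_1(V,t)=t\,\E[V]$ if $V\leq(1+e^{-t})\E[V]$, and $\alpha_1(V,t)=+\infty$ otherwise. So $(\hat\D(c))$ becomes
\begin{align*}
&\text{maximize}\quad\log\E[V_1]\\
&\text{subject to}\quad\E[V_1]\log\E[V_1]+\alpha_2(V_2,r)+y\leq0,\quad V_1\leq1+\E[V_1],\quad V_1\neq0,\\
&\phantom{\text{subject to}}\quad(y-c\,\E[V_\xi])\1\leq\E[V_\xi X]\leq y\1,\quad\xi\in\Xi.
\end{align*}

This example cannot be reduced to the convex case. Suppose that some event $B$ has probability $1/2$. For $Y=-x+z(1_B-1_{B^c})$ and $t\geq0$, we have $Y\in\A_1^t$ if and only if $x+e^{-t}|z|\leq t$. These planar sets have different recession cones, whereas the nonempty sublevel sets of a finite convex function on $\R^2$ share one. Hence $\varphi\circ\rho_1$ is not convex for any strictly increasing $\varphi\colon\R\to\R$.

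Finally, let $\rho_2(Y)=\E[-Y]$ and $n\geq2$, and suppose that $X$ has a Lebesgue density. Assumption~\ref{cash} holds, $\K^t=\{\ES^{1+e^{-t}}\leq0\}$, and
\[
\kappa(t)=-\min_{u\in S}\ES^{1+e^{-t}}(u\T X).
\]
Each $u\T X$ has a continuous distribution, so $\ES^h(u\T X)$ is strictly increasing in $h$. Thus $\kappa$ is strictly increasing. By \eqref{flat}, there is no duality gap for any fee, including $c=0$.

\subsection{Prescribing the exceptional fees}

In the remaining examples, $\Omega=\{1,2\}$ has two equally likely states and $\rho_2\equiv r$. The risk constraint is then void, and $V_2=0$ on $\Xi$. We first show that the countability statement in Theorem~\ref{thm1}(ii) is sharp.

\begin{proposition}
For every bounded countable set $F\subseteq[0,+\infty)$, there are a risk measure $\rho_1$ and a two-asset market such that $\dv(c)<\pv(c)$ if and only if $c\in F$.
\end{proposition}

\begin{proof}
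Choose $M\geq1$ with $F\subseteq[0,M)$ and enumerate $F$ as $c_1,c_2,\ldots$. Let $k\colon\R\to(-1,M)$ be the generalized inverse of the strictly increasing function
\[
x\mapsto\log\frac{1+x}{M-x}+\sum_{i\colon c_i<x}2^{-i},\qquad x\in(-1,M).
\]
Then $k$ is continuous and nondecreasing, and $k^{-1}(c)$ is a nondegenerate interval exactly when $c\in F$. Put $\eta\coloneqq(M-k)/(1+k)$, a positive continuous nonincreasing function, and let
\[
\A_1^t\coloneqq\Big\{Y\ \Big|\ Y(2)>0,\ \eta(t)Y(1)^-+\frac{e^{-t}}{Y(2)}\leq Y(2)\Big\}.
\]
These sets are nonempty, closed, convex and stable under adding nonnegative positions. The left side of the last inequality is continuous and decreasing in $t$, and tends to $+\infty$ as $t\to-\infty$. So they are the acceptance sets of the risk measure $\rho_1(Y)\coloneqq\inf\{t\mid Y\in\A_1^t\}$.

Identify $Y$ with $(Y(1),Y(2))$ and take $X_1=(1,-M)$, $X_2=(0,0)$. We have $\K^t=\{Z\mid\eta(t)Z(1)^-\leq Z(2)\}$. For $u=(-1,1)\T$, the condition $u\T X-a\in\K^t$ reads $a\leq k(t)$. For $u=(1,-1)\T$, it forces $a\leq-M<k(t)$. Hence $\kappa=k$, and by \eqref{flat} there is no gap outside $F$.

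Let $c\in F$ and $k(t)=c$. Every portfolio has the form $w=(-\theta,1+\theta)\T$. If $\theta\leq0$, then the second coordinate of $R_c(w)$ is nonpositive. If $\theta>0$, then $Y=R_c(w)=\theta(-1-c,M-c)$ satisfies $\eta(t)Y(1)^-=Y(2)$. In both cases $R_c(w)\notin\A_1^t$, so $\pv(c)\geq t$.

On the other hand, for each $\delta>0$, we have $R_c(w)+\delta\in\A_1^t$ for large $\theta$. By \eqref{weak}, every dual feasible $\xi$ satisfies $s(\xi)\leq\alpha_1(V_1,t)+\delta\,\E[V_1]$. Letting $\delta\downarrow0$ gives $\dv(c)\leq t$. As $t$ ranges over a nondegenerate interval, $\dv(c)<\pv(c)$.
\end{proof}

\subsection{A risk measure that Lagrange multipliers cannot handle}

The last example shows that continuous differentiability in the cash direction cannot replace \eqref{curv}. Multipliers fail here even if the dual value is allowed to differ from $\pv(\infty)$.

\begin{proposition}
There is a risk measure $\rho_1$ such that each $m\mapsto\rho_1(Y+m)$ is continuously differentiable with derivative in $[-2,-2/3]$, and no function $\Phi$ has the following property: in every market with $n\leq2$, the problem $(\D_\Phi(\infty))$ has a normal Lagrange multiplier, and the portfolio of every such multiplier is optimal.
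\end{proposition}

\begin{proof}
Use the coordinates $x=-(Y(1)+Y(2))/2$ and $z=(Y(1)-Y(2))/2$. Fix a $C^1$ function $b\colon\R\to[-1,1]$ such that $|b'|\leq1/4$ and $b'$ has infinite variation on $[0,1]$. Let $\chi(z)$ be the projection of $z$ onto $[-2,2]$, and put
\[
h(z,t)\coloneqq b(t)\chi(z)+(|z|-2)^+.
\]
The derivative of $t\mapsto t-h(z,t)$ lies in $[1/2,3/2]$. Define $\rho_1(Y)$ as the unique $t$ with $x=t-h(z,t)$. Then $\A_1^t=\{x+h(z,t)\leq t\}$. Since $h(\cdot,t)$ is convex with slopes in $[-1,1]$, $\rho_1$ is a risk measure, and it has the stated regularity. On the strip $C\coloneqq\{|z|<2\}$, the sign of $\rho_1-t$ is that of the affine function $\ell_t\coloneqq x+b(t)z-t$.

Suppose that $\Phi$ exists. By Lemma~\ref{converse}, the dual value $f(Y)$ of the one-asset market $Y$ is $\omega$-convex, where $1/\omega(Y)$ is a multiplier. We claim that
\begin{equation}\label{segment}
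\text{if $Y$ minimizes $f$ on a segment $[Y,Y']$, then $\rho_1(Y)\leq\rho_1(Y')$.}
\end{equation}
In the market $X=(Y,Y')\T$, the dual value is at most $f(Y)$, because the feasible set is smaller than in the market $Y$. If $w$ is the portfolio of a normal multiplier, then \eqref{lag} shows that the dual value is at least $f(w\T X)\geq f(Y)$. So it equals $f(Y)$, and $(1/\omega(Y),0)\T$ is a multiplier. Its portfolio $\mathbf e_1$ is optimal, which proves \eqref{segment}.

Let $Y\in C$ and $t=\rho_1(Y)$. The convex set $\{f<f(Y)\}$ does not contain $Y$. So $f\geq f(Y)$ on some open half-plane with $Y$ on its boundary. By \eqref{segment}, $\rho_1\geq t$ on this half-plane, which must therefore be $\{\ell_t>0\}$. Thus, for $Y,Y'\in C$,
\begin{equation}\label{order}
\rho_1(Y')>\rho_1(Y)\quad\Rightarrow\quad f(Y')\geq f(Y).
\end{equation}
Let $\varphi(t)$ be the value of $f$ at $(x,z)=(t,0)$. It is nondecreasing by \eqref{order}, and it is not constant on any interval by \eqref{segment}. Let $J$ be its dense set of continuity points. For $t\in J$, \eqref{order} gives $f=\varphi(t)$ on $C\cap\{\ell_t=0\}$ and $f\geq\varphi(t)$ on $C\cap\{\ell_t\geq0\}$. By Lemma~\ref{support},
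\begin{equation}\label{gam}
\omega\cdot(f-\varphi(t))\geq\gamma(t)\,\ell_t\quad\text{on }C
\end{equation}
for some $\gamma(t)\geq0$. In fact $\gamma(t)>0$, since the left side is negative at $(t-1,0)$.

Take $t_0<\dots<t_N$ in $J$. For $z\in\{0,1\}$, let $B_z(t)\coloneqq t-b(t)z$ and
\[
a_{i,z}\coloneqq\log\frac{\varphi(t_i)-\varphi(t_{i-1})}{B_z(t_i)-B_z(t_{i-1})},\qquad q_i\coloneqq a_{i,1}-a_{i,0}=-\log\Big(1-\frac{b(t_i)-b(t_{i-1})}{t_i-t_{i-1}}\Big).
\]
For $1\leq i\leq N-1$, apply \eqref{gam} at the point $Y$ with coordinates $(B_z(t_i),z)$, first with $t=t_{i-1}$ and then with $t=t_{i+1}$. We obtain
\[
\log\gamma(t_{i-1})\leq\log\omega(Y)+a_{i,z},\qquad\log\gamma(t_{i+1})\geq\log\omega(Y)+a_{i+1,z}.
\]
Subtracting and maximizing over $z\in\{0,1\}$ gives
\[
\log\gamma(t_{i+1})-\log\gamma(t_{i-1})\geq a_{i+1,0}-a_{i,0}+(q_{i+1}-q_i)^+.
\]
Summing over $i$, we find
\[
\sum_{i=1}^{N-1}(q_{i+1}-q_i)^+\leq\log\frac{\gamma(t_N)\gamma(t_{N-1})}{\gamma(t_1)\gamma(t_0)}-a_{N,0}+a_{1,0}.
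\]
The right side depends only on the first two and the last two points. Fix these with $t_1<0$ and $t_{N-1}>1$. The continuous function $-\log(1-b')$ has infinite positive variation on $[0,1]$, and its values are approximated by the $q_i$ of short intervals. Hence, the remaining points can be chosen in $J$ so that the left side is arbitrarily large, a contradiction.
\end{proof}

\end{document}
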